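# HOW MUCH PRETRAINING DO CAUSAL DISCOVERY FOUNDATION MODELS NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Causal discovery foundation models are trained on $M$ synthetic tasks of $n$ observations each, and are then applied to data that the simulator may be unable to produce. They are known to recover the KL-best-fitting graph set when first $M\to\infty$ and then $n\to\infty$. This iterated limit does not say how $M$ must grow with $n$. We replace it by joint limits with matching lower bounds. Under weaker assumptions than before, the graph log-loss guarantees recovery at the sharp exponential threshold $M=e^{nK^\star}$, where $K^\star$ is the KL divergence from the test distribution to the pretraining family. This cost can be avoided: an explicit learner recovers the target of any fixed problem whenever $\min(M,n)\to\infty$. Matching the posterior's own performance has an unavoidable cost, which we determine for smooth parametric families. Recovery at likelihood margin $\Delta$ and Occam penalty $\Lambda$ requires, and is achieved with, $\log M\asymp\Lambda+(\Lambda^4/(n\Delta^2))^{1/3}$. Learning the misspecified graph posterior in total variation takes $\exp\{\Theta(n^{1/3}\log^{2/3}n)\}$ tasks. These two lower bounds hold for every architecture and training algorithm, already for two-node linear Gaussian models.

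## 1 INTRODUCTION

Amortized causal discovery replaces structure search with a predictor trained on simulated graph–dataset pairs (Lorch et al., 2022; Ke et al., 2023). The ideal predictor is the graph posterior under the simulator's prior. When real data come from outside the simulator's family, that posterior must be evaluated on datasets unlike any seen in training.

Two kinds of guarantees are available. The first assumes that the test distribution belongs to an identifiable pretraining family (Qiao et al., 2026; Chen et al., 2026). The second, due to Anonymous (2026), allows misspecification. Their Theorem 3.3 shows that the posterior concentrates on the *KL-best-fitting graph set* $\mathcal E_0$. Their end-to-end result, Theorem 3.7, transfers this to the learned model in the iterated limit $\lim_n\limsup_M$. It gives no bound at any finite number of tasks.

This leaves three questions. How fast must $M$ grow for log-loss training to guarantee recovery? Can other learners use fewer tasks? What is the smallest number with which any learner can do what the posterior does?

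We make three contributions. **(1)** We prove a joint-limit theorem that implies both earlier theorems, and show that its threshold $e^{nK^\star}$ is sharp. It drops their domination and absolute-continuity assumptions and weakens Hellinger compactness to weak compactness. **(2)** We construct learners that avoid this threshold. One recovers $\mathcal E_0$ with no relation between $M$ and $n$. The other reproduces the whole posterior of a smooth family from $e^{o(n)}$ tasks. **(3)** We prove that the second learner is optimal, up to a constant factor in $\log M$, among all learners.

## 2 RELATED WORK

**Posteriors under misspecification.** Concentration of the exact posterior near KL minimizers is classical (Berk, 1966; Kleijn & van der Vaart, 2006; Shalizi, 2009; De Blasi & Walker, 2013). Our treatment of it uses the testing method of Schwartz (1965). Our contribution concerns learning that posterior from tasks.

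**Theory of amortized inference.** Frazier et al. (2024) give sufficient simulation budgets when observed summaries are compatible with the simulator. Hülskamp et al. (2026) isolate an off-support error that the pretraining objective does not control. Z. Zhang (2026) bounds from below the excess risk on the pretraining distribution itself. The closest precedent for Theorems 3.1 and 3.2 is Luo (2026). For variable selection, that work shows that average-case training need not transfer to a fixed truth, while training error below a prior-mass level does transfer. We identify the exact exponent under misspecification, and then determine the budget required by arbitrary learners.

**Polynomial methods for mixtures.** Pairing Chebyshev approximation with moment matching follows Wu & Yang (2019). Our cube-root rate has the same form as the sample complexity of noisy population recovery (Polyanskiy et al., 2017; see also De et al., 2017), which is its closest mathematical relative. That problem estimates one atom through a known bit-flip channel. Ours estimates a ratio of exponentially small marginal likelihoods, governed by the edge of an unknown support in a general smooth family. Brunel et al. (2018) study the related problem of support estimation under Gaussian noise. We also use the approximation of monomials by Newman & Rivlin (1976), in the form given by Sachdeva & Vishnoi (2014), and U-statistics expanded around a pilot estimate (Hoeffding, 1948; Robins et al., 2008).

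## 3 A JOINT-LIMIT FRAMEWORK FOR PRETRAINING

### 3.1 Framework and Target

We use the setup of Anonymous (2026). A prior $\Pi$ draws a DAG $G\in\mathcal G_d$ and a mechanism $\eta$, which determine a law $P_{G,\eta}$ on $\mathbb R^d$. A *task* is a pair $(G,X^{(n)})$ with $X^{(n)}\sim P_{G,\eta}^n$. Write $P_{\Pi,n}$ for the law of $X^{(n)}$ and $\pi_n(G\mid x)$ for the graph posterior.

A *learner* maps $M$ independent tasks and an independent test dataset $X_0^{(n)}\sim P_0^n$ to a distribution $\hat q(\cdot\mid X_0^{(n)})$ on $\mathcal G_d$. It may be randomized and may know the family of likelihoods, but it sees $\Pi$ only through the tasks.

Let $\mathcal G_\Pi=\{G:\Pi(G)>0\}$ and $\mathcal P_G=\{P_{G,\eta}:\eta\in\operatorname{supp}\Pi(\cdot\mid G)\}$. Define

$$K_0(G)=\inf_{P\in\mathcal P_G}\mathrm{KL}(P_0\|P),\qquad K^\star=\min_{G\in\mathcal G_\Pi}K_0(G),\qquad \mathcal E_0=\{G\in\mathcal G_\Pi:K_0(G)=K^\star\}.$$

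Let $K^+$ be the minimum of $K_0$ over $\mathcal G_\Pi\setminus\mathcal E_0$, with $\min\varnothing=\infty$.

For graph distributions put $H^2(p,q)=\sum_G(\sqrt{p(G)}-\sqrt{q(G)})^2$. The excess log-loss and Hellinger error of a predictor $q$ are

$$\varepsilon_n(q)=\int\mathrm{KL}(\pi_n\|q)\,dP_{\Pi,n},\qquad \mathcal H_n(q)=\int H^2(\pi_n,q)\,dP_{\Pi,n}\le\min\{\varepsilon_n(q),2\}.$$

### 3.2 Recovery from the Graph Log-Loss

Appendix A.1 states the two assumptions used here: weak compactness of each $\mathcal P_G$, and prior mass near the KL optimum. Predictors are evaluated at $X_0^{(n)}$ unless another dataset is shown.

**Theorem 3.1 (Joint-limit consistency).** *Suppose that Assumptions A.1 and A.2 hold. Then $P_0^n\ll P_{\Pi,n}$, and $I_n=\log(dP_0^n/dP_{\Pi,n})(X_0^{(n)})$ satisfies $I_n/n\to K^\star$ almost surely. Let $\hat q_n$ be random predictors independent of the test data.*

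*(a) For every $n$ and every real $y$,*

$$\mathbb E\|\hat q_n-\pi_n\|_{\rm TV}\le \Pr(I_n>y)+\sqrt{e^y\,\mathbb E\mathcal H_n(\hat q_n)}.$$

*(b) If $\mathbb E\mathcal H_n(\hat q_n)\le e^{-nR}$ for some $R>K^\star$ and all large $n$, then almost surely $\|\hat q_n-\pi_n\|_{\rm TV}\to0$ and*

$$\limsup_{n\to\infty}\frac1n\log\hat q_n(\mathcal E_0^c)\le-\big(\min\{R,K^+\}-K^\star\big)<0.$$

*(c) If $\hat q_n$ minimizes $-M^{-1}\sum_m\log q(G_m\mid X_m^{(n)})$ to within $1/M$ over a finite class $\mathcal Q_n$, then*

$$\mathbb E\mathcal H_n(\hat q_n)\le\min_{q\in\mathcal Q_n}\varepsilon_n(q)+\frac{1+2\log|\mathcal Q_n|}{M}.$$

Thus $e^{nR}$ tasks suffice, for any $R>K^\star$, if the network has $e^{o(n)}$ bits of parameters and approximation error at most $e^{-nR}$.

Taking $\hat q_n=\pi_n$ in (b) gives Theorem 3.3 of Anonymous (2026). Under the hypotheses of their Theorem 3.7, the excess log-loss tends to zero in probability for fixed $n$, so $\mathbb E\mathcal H_n\to0$. Letting $M\to\infty$ and then $y\to\infty$ in (a) therefore gives that theorem too.

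**Theorem 3.2 (Sharpness of the exponent).** *Suppose that Assumptions A.1 and A.2 hold. Let $0<R<K^\star$, and let $G^\dagger$ be any DAG. There are predictors $q_n^\dagger$ with*

$$\varepsilon_n(q_n^\dagger)\le e^{-nR}\ \text{ for all large }n,\qquad q_n^\dagger(G^\dagger)\to1\ \text{ almost surely}.$$

*If $M_n\le e^{nR}$, then with probability tending to one $q_n^\dagger$ exactly minimizes the empirical log-loss over $\{\pi_n,q_n^\dagger\}$.*

Below the threshold, empirical risk minimization can therefore return any graph, even over a two-element class containing the posterior. The tasks themselves contain enough information to do better.

**Theorem 3.3 (Recovery in the unrestricted joint limit).** *The learner of Section 4.1 uses no likelihoods. For every $(\Pi,P_0)$ satisfying Assumptions A.1 and A.2, its output $\hat G$ satisfies*

$$\Pr(\hat G\in\mathcal E_0)\to1\qquad\text{as }\min(M,n)\to\infty.$$

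This statement is pointwise, and the learner may need far more observations than the posterior does. We next ask what it costs to match the posterior at the same $n$.

### 3.3 Learning the Posterior Outside the Pretraining Family

Now let $\Pi$ be an arbitrary unknown prior on a known smooth parametric family, called the *ambient family* (Assumption A.4). The family has smoothness order $\kappa\ge4$ and a derivative envelope $b$. A dataset $x$ is *$B$-regular* if $n^{-1}\sum_ib(x_i)\le B$.

Let $\ell_x(G,\eta)=n^{-1}\sum_i\log p_{G,\eta}(x_i)$. Let $\ell_x^\star(G)$ be its maximum over $\operatorname{supp}\Pi(\cdot\mid G)$, and put $\ell_x^\star=\max_{G\in\mathcal G_\Pi}\ell_x^\star(G)$. The *Occam penalty* and the *margin* are

$$\Lambda_\Pi(x)=-\log\int e^{n(\ell_x-\ell_x^\star)}d\Pi,\qquad \Delta_\Pi(x)=\ell_x^\star-\max_{G\in\mathcal G_\Pi\setminus\mathcal E_0}\ell_x^\star(G).$$

For $0<N\le n$, let $\pi_{n,N}(\cdot\mid x)$ be the graph marginal of the probability measure proportional to $e^{N\ell_x}d\Pi$. In particular, $\pi_{n,n}=\pi_n$. Since $\int e^{N(\ell_x-\ell_x^\star)}d\Pi\ge e^{-\Lambda_\Pi(x)}$,

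$$\pi_{n,N}(\mathcal E_0^c\mid x)\le\exp\{\Lambda_\Pi(x)-N\Delta_\Pi(x)\}.\tag{1}$$

**Theorem 3.4 (Subexponential posterior learning).** *Suppose that Assumption A.4 holds. There is a constant $C$, depending only on the ambient family, $\kappa$ and $B$, with the following property. Let $2\le\log n\le\Lambda$ and $\sqrt{n\Lambda}\le N\le n$, and suppose that*

$$\log M\ge C\,\Gamma,\qquad \Gamma=(N\Lambda)^{2/3}n^{-1/3}.$$

*For every prior $\Pi$ on the family and every $B$-regular $x$ with $\Lambda_\Pi(x)\le\Lambda$, the learner of Section 4.2 satisfies*

$$\mathbb E\|\hat q(\cdot\mid x)-\pi_{n,N}(\cdot\mid x)\|_{\rm TV}\le C\big\{n^{-1}+n(\Lambda/n)^{\kappa/3}\big\}.$$

The bound holds for each such dataset, however unlikely it is under the simulator.

### 3.4 The Optimal Number of Pretraining Tasks

Let $\mathcal C(n,\Lambda,\Delta)$ consist of the pairs $(\Pi,P_0)$, with $\Pi$ on the ambient family, that satisfy Assumption A.2 and

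$$P_0^n\big(x\text{ is }B\text{-regular},\ \Lambda_\Pi(x)\le\Lambda,\ \Delta_\Pi(x)\ge\Delta\big)\ge0.99.$$

By (1), the exact posterior recovers $\mathcal E_0$ on this class when $\Lambda$ is large and $\Delta\ge2\Lambda/n$. Let $M^\star(n,\Lambda,\Delta)$ be the least $M$ for which some learner has $\mathbb E\hat q(\mathcal E_0)\ge2/3$ throughout the class.

The lower bounds need two graphs that share a one-parameter submodel (Assumption A.6). The two orientations of a Gaussian edge are an example.

**Theorem 3.5 (Minimax number of tasks for recovery).** *Suppose that Assumptions A.4 and A.6 hold. There is $\Delta_0>0$ such that, for all sequences with $\log n\le\Lambda=o(n^{1-3/\kappa})$ and $2\Lambda/n\le\Delta\le\Delta_0$,*

$$\log M^\star(n,\Lambda,\Delta)\asymp\Lambda+\Big(\frac{\Lambda^4}{n\Delta^2}\Big)^{1/3}\qquad(n\to\infty).$$

The hard priors in this theorem vary with $n$. For learning the whole posterior, one fixed prior is already hard. Call $\Pi$ *$\alpha$-thick* if, for some $c>0$,

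$$\Pi(\{G\}\times\{\eta':|\eta'-\eta|\le\rho\})\ge c\rho^\alpha$$

for all $(G,\eta)$ in its support and all $0<\rho\le1$. A prior with density bounded below on a $D$-dimensional box for each graph is $D$-thick.

**Theorem 3.6 (Cube-root law for a fixed prior).** *Suppose that Assumption A.4 holds, and fix $\alpha\ge1$. There are constants $c,C>0$ for which the following hold.*

*(a) If $\log M_n\ge Cn^{1/3}\log^{2/3}n$, then one learner achieves $\mathbb E\|\hat q_n-\pi_n\|_{\rm TV}\to0$ for every $\alpha$-thick prior and every $P_0$ with $\mathbb E_0b<B$.*

*(b) Suppose that Assumption A.6 holds, and let $P_0$ be the distribution given there. If $\log M_n\le cn^{1/3}\log^{2/3}n$, then for every learner there is a fixed $\alpha$-thick prior, satisfying Assumption A.2, with*

$$\limsup_{n\to\infty}\mathbb E\|\hat q_n-\pi_n\|_{\rm TV}\ge\tfrac12.$$

**Implications for existing models.** Suppose that $P_0$ lies in the support of an $\alpha$-thick prior and $\mathbb E_0b<\infty$. Then $I_n\le\Lambda_\Pi(X_0^{(n)})\le\alpha\log n+O_P(1)$. By Theorem 3.1(a), excess log-loss $o(n^{-\alpha})$ makes the model's output a valid approximation to the posterior. Outside the support, Theorem 3.6(b) shows that no architecture can guarantee this from polynomially many tasks.

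## 4 METHOD

### 4.1 Nearest Task in Variational Divergence

Lemma A.3 supplies bounded continuous functions $f_1=0,f_2,\dots$ such that

$$\mathrm{KL}(P\|Q)=\sup_jD_j(P,Q),\qquad D_j(P,Q)=\int f_j\,dP-\log\int e^{f_j}dQ.\tag{2}$$

Let $j_n$ be the largest $j\le n$ with $\max_{i\le j}\|f_i\|_\infty\le(\log n)/10$. Let $\hat P_0$ and $\hat P_m$ be the empirical laws of the test dataset and of task $m$. Among the first $\min(M,n)$ tasks, choose one that minimizes $\max_{j\le j_n}D_j(\hat P_0,\hat P_m)$, and output its graph. Comparing datasets by an estimated KL divergence also appears in approximate Bayesian computation (Jiang et al., 2018).

### 4.2 Polynomial Reweighting of Tasks

We would like to give each task the weight $e^{N\ell_x(G,\eta)}$, but $\eta$ is unobserved. An estimate of $\eta$ has error of order $n^{-1/2}$, which changes the log-weight by order $N/\sqrt n$. We instead build signed weights with nearly the correct expectation. Set

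$$k=\lceil\sqrt{n/\Gamma}\rceil,\qquad J=\lceil N/k\rceil,\qquad r=\lceil\sqrt{8J\Lambda}\rceil,\qquad n_b=\lfloor n/(2\kappa)\rfloor.$$

**Moment coordinates.** Lemma A.5 supplies bounded features $\phi_G$ and smooth functions $F_{G,x}$ with $F_{G,x}(\mathbb E_{G,\eta}\phi_G)=\ell_x(G,\eta)$. For a level $v$, define

$$u_{G,v}(\xi)=\exp\Big\{\frac N{kJ}\big(F_{G,x}(\xi)-v\big)\Big\}.$$

At $\xi=\mathbb E_{G,\eta}\phi_G$, its $kJ$-th power is $e^{N(\ell_x(G,\eta)-v)}$.

**Degree reduction.** Let $S_J$ be a sum of $J$ independent uniform signs, and let $T_j$ be the Chebyshev polynomials. We approximate $y^J$ by

$$\Psi(y)=\mathbb E\big[T_{|S_J|}(y)\mathbf 1\{|S_J|\le r\}\big]=\sum_{j=0}^ra_jy^j.$$

**Task weights.** For a task with graph $G$, let $\tilde\xi$ be the mean of $\phi_G$ over its first $\lfloor n/2\rfloor$ observations. From the rest, form $n_b$ disjoint blocks $(Y_{i1},\dots,Y_{i,\kappa-1})$. Define

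$$g_i=\sum_{j=0}^{\kappa-1}\frac1{j!}\nabla^ju_{G,v}(\tilde\xi)\big[\phi_G(Y_{i1})-\tilde\xi,\dots,\phi_G(Y_{ij})-\tilde\xi\big],$$

$$U_s=\binom{n_b}s^{-1}\sum_{|A|=s}\prod_{i\in A}g_i,\qquad W(v)=\sum_{j=0}^ra_jU_{kj},$$

where $A$ ranges over subsets of $\{1,\dots,n_b\}$. Writing $W_m(v)$ for the weight of task $m$, put

$$\hat Z_G(v)=\frac1M\sum_{m=1}^M\mathbf 1\{G_m=G\}W_m(v).$$

**Level search.** The weights are reliable only when $v$ exceeds the unknown $\ell_x^\star$, so we search from above. Scan $v=B+1-i/N$ for $i=0,1,\dots,\lfloor(2B+1)N\rfloor$. Stop at the first level with $\sum_G\hat Z_G(v)^+\ge e^{-\Lambda-3}$, and output $\hat q(G\mid x)\propto\hat Z_G(v)^+$. If no level qualifies, or if $kr>n_b$, output the uniform distribution.

The coefficients of $\Psi$ inflate the variance by $e^{O(r)}$, and the U-statistics inflate it by $e^{O(k^2r^2/n)}$. Since $r\asymp\sqrt{N\Lambda/k}$, balancing the two gives the exponent $\Gamma$.

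## 5 EXAMPLES

### 5.1 Model Families

Assumption A.4 holds for every $\kappa$ in the following cases, with compact coefficient ranges and compact positive scale ranges.

- **Discrete Bayesian networks** whose conditional probabilities are bounded away from zero, with $b$ constant. The prior is arbitrary, so any simulator may generate the probability tables.
- **Linear Gaussian models**, with $b(x)=C(1+|x|^2)$.
- **LiNGAMs with logistic noise**, with $b(x)=C(1+|x|^\kappa)$.

In each case, the parameter derivatives of the density are locally dominated by integrable functions, which gives smoothness in $L^1$. For fixed $G$, the parameter is a smooth function of the cell probabilities or the covariance matrix, which gives both injectivity conditions.

For Assumption A.6, take

$$\bar p_\theta(x_1,x_2)\propto\exp\{-(x_1^2+x_2^2)/2+\theta x_1x_2\},\qquad|\theta|\le1/4,$$

and let $P_0$ be given by the same formula at $\theta=1/2$. Under either $1\to2$ or $2\to1$, this is a linear Gaussian model with edge weight $\theta$, root variance $(1-\theta^2)^{-1}$ and unit noise variance. On $\{\pm1\}^2$, the same formula gives a discrete example. Appending independent coordinates covers every $d\ge2$.

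### 5.2 Budget Regimes

For $\Lambda\asymp\log n$, Theorem 3.5 gives:

| Margin $\Delta$ | Optimal number of tasks |
|---|---|
| $\sqrt{(\log n)/n}\le\Delta\le\Delta_0$ | $n^{\Theta(1)}$ |
| $n^{-s}$, with $1/2<s<1$ | $\exp\{\Theta(n^{(2s-1)/3}\log^{4/3}n)\}$ |
| $2\Lambda/n$ | $\exp\{\Theta(n^{1/3}\log^{2/3}n)\}$ |

The posterior can resolve margins below $n^{-1/2}$ when the best fits of two graphs are close, because their sampling fluctuations nearly cancel. Pretraining becomes superpolynomially expensive in this regime.

## 6 LIMITATIONS AND CONCLUSION

We have replaced iterated-limit consistency by joint limits. The log-loss alone guarantees recovery at the threshold $e^{nK^\star}$, whereas the optimal cost of learning a misspecified posterior is $\exp\{\Theta(n^{1/3}\log^{2/3}n)\}$.

Theorems 3.1–3.3 hold in the full generality of the earlier framework. Theorems 3.4–3.6 require a known smooth ambient family of fixed dimension, and do not cover Laplace noise or general neural mechanisms for continuous data. They determine $\log M$ only up to a constant factor. Their lower bounds concern learners that see graph–dataset pairs, and do not apply if the prior or the mechanism parameters are supplied. Whether gradient training of a standard network can attain the optimal budget is open.

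## A TECHNICAL ASSUMPTIONS AND AUXILIARY RESULTS

### A.1 Assumptions for Joint-Limit Recovery

Throughout, $(G,\eta)\mapsto P_{G,\eta}$ is measurable, and each conditional prior gives mass one to its support.

**Assumption A.1 (Weak compactness).** Each $\mathcal P_G$, $G\in\mathcal G_\Pi$, is compact under weak convergence.

Hellinger compactness implies this. It also holds whenever the parameter support is compact and the simulated observation is continuous in $\eta$ for fixed noise.

**Assumption A.2 (Prior mass near the optimum).** We have $K^\star<\infty$, and $\Pi\{\mathrm{KL}(P_0\|P_{G,\eta})\le K^\star+\epsilon\}>0$ for all $\epsilon>0$.

This combines Assumptions A.8 and A.9 of Anonymous (2026).

**Lemma A.3 (Countable variational formula).** *There are bounded continuous functions $f_1=0,f_2,\dots$ for which (2) holds for all laws $P,Q$ on $\mathbb R^d$.*

*Proof.* The Donsker–Varadhan formula states that $\mathrm{KL}(P\|Q)$ is the supremum of $\int f\,dP-\log\int e^fdQ$ over bounded continuous $f$ (Dupuis & Ellis, 1997, Lemma 1.4.3). By multiplying $f$ by cutoffs and using dominated convergence, we may restrict to compactly supported $f$. These functions form a separable space in the supremum norm, and the functional is continuous in that norm. Take a dense sequence. □

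### A.2 Assumptions for the Optimal Budget

**Assumption A.4 (Smooth ambient family).** For each candidate graph $G$ there are a compact set $\Theta_G$, an open Euclidean neighborhood $\mathcal U_G$ of it, and densities $p_{G,\eta}$, $\eta\in\mathcal U_G$. The densities are taken with respect to a common $\sigma$-finite measure $\mu$ and are positive on a common sample space $\mathcal X\subseteq\mathbb R^d$. For an integer $\kappa\ge4$:

1. The map $\eta\mapsto p_{G,\eta}\in L^1(\mu)$ is $C^\kappa$, is injective on $\Theta_G$, and has injective derivative at each point of $\Theta_G$.
2. For each $x\in\mathcal X$, the map $\eta\mapsto\log p_{G,\eta}(x)$ is $C^\kappa$. Its partial derivatives of orders $0,\dots,\kappa$ are bounded on $\mathcal U_G$ by a measurable function $b(x)$.

A prior on the family has $\Pi(\Theta_G\mid G)=1$, and test distributions live on $\mathcal X$. Different graphs may represent the same distribution.

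**Lemma A.5 (Moment coordinates).** *Under Assumption A.4, each $G$ has a measurable map $\phi_G$ from $\mathcal X$ to the unit ball of some $\mathbb R^D$ with the following property. For every $B$-regular $x$ there is $F_{G,x}\in C^\kappa(\mathbb R^D)$ such that*

$$F_{G,x}(\mathbb E_{G,\eta}\phi_G)=\ell_x(G,\eta)\qquad(\eta\in\Theta_G).$$

*Its derivatives of orders $0,\dots,\kappa$ are bounded by $CB$, where $C$ depends only on the family and $\kappa$.*

*Proof.* Drop $G$ from the notation. For $\eta\in\Theta$ and a unit vector $e$, the function $f=\operatorname{sign}(\partial_ep_\eta)$ has $\partial_e\mathbb E_\eta f\ne0$. For this fixed $f$, the condition is open in $(\eta,e)$. By compactness, finitely many such functions form a vector $\phi$ for which $\xi(\eta)=\mathbb E_\eta\phi$ has injective derivative on $\Theta$.

The map $\xi$ is then locally injective. By compactness, it separates all distinct pairs in $\Theta$ at distance less than some $\epsilon>0$. The remaining pairs form a compact set, and each is separated by the expectation of some bounded function. Appending finitely many of these makes $\xi$ injective on $\Theta$. Rescale $\phi$ into the unit ball.

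For $\eta\in\Theta$, the inverse function theorem gives a $C^\kappa$ map $\Xi_\eta$ from an open neighborhood $O_\eta$ of $\xi(\eta)$ into $\mathcal U$, with $\Xi_\eta\circ\xi$ the identity on an open neighborhood $V_\eta$ of $\eta$. Shrink $O_\eta$ to avoid the compact set $\xi(\Theta\setminus V_\eta)$. Then $\Xi_\eta(\xi(\eta'))=\eta'$ whenever $\eta'\in\Theta$ and $\xi(\eta')\in O_\eta$.

Cover $\xi(\Theta)$ by finitely many of these sets $O_i$. Choose smooth $\chi_i$, compactly supported in $O_i$, that sum to one on $\xi(\Theta)$. Then $F_x=\sum_i\chi_i\cdot(\ell_x\circ\Xi_i)$ satisfies the identity, and the chain rule gives the bounds. □

**Assumption A.6 (Shared submodel).** There is an exponential family $\bar p_\theta=e^{\theta t-\psi(\theta)}\bar p_0$, with $\psi$ finite near zero. There are distinct graphs $G^1,G^2$ and Lipschitz curves $\eta_i:[-\vartheta,\vartheta]\to\Theta_{G^i}$, $\vartheta>0$, with $p_{G^i,\eta_i(\theta)}=\bar p_\theta$. Finally, some $P_0$ satisfies

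$$\mathrm{KL}(P_0\|\bar p_0)<\infty,\qquad\mathbb E_0b<B,\qquad\mathbb E_0|t|<\infty,\qquad\mathbb E_0t>\psi'(0).$$

## B PROOFS FOR JOINT-LIMIT RECOVERY

### B.1 A Testing Lemma

**Lemma B.1.** *Let $\mathcal P$ be weakly compact, and let $c<\inf_{P\in\mathcal P}\mathrm{KL}(P_0\|P)$ be real.*

*(i) For some $j_0$, we have $\max_{j\le j_0}D_j(P_0,P)>c$ for all $P\in\mathcal P$.*

*(ii) There are sets $A_n$ with $P^n(A_n)\le e^{-nc}$ for all $P\in\mathcal P$, such that almost surely $X_0^{(n)}\in A_n$ for all large $n$.*

*Proof.* By (2), the weakly open sets $\{P:D_j(P_0,P)>c\}$ cover $\mathcal P$. A finite subcover gives (i).

For (ii), apply (i) with $c+\epsilon$ for a small $\epsilon>0$, and set

$$A_n=\Big\{x:\frac1n\sum_if_j(x_i)\ge\int f_j\,dP_0-\epsilon\ \text{ for all }j\le j_0\Big\}.$$

The strong law gives the almost-sure claim. For $P\in\mathcal P$, choose $j\le j_0$ with $D_j(P_0,P)>c+\epsilon$. Markov's inequality for $\exp\sum_if_j(x_i)$ gives $P^n(A_n)\le e^{-n(D_j(P_0,P)-\epsilon)}\le e^{-nc}$. □

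### B.2 Proof of Theorem 3.1

*Proof.* Write $\omega=(G,\eta)$ and $V=\{\omega:\mathrm{KL}(P_0\|P_\omega)\le K^\star+\epsilon\}$, so that $\Pi(V)>0$. If $P_{\Pi,n}(A)=0$, then $P_\omega^n(A)=0$ for some $\omega\in V$. Since $P_0\ll P_\omega$, also $P_0^n(A)=0$. This proves absolute continuity.

Let $\varrho_\omega$ be the density, with respect to $P_0$, of the absolutely continuous part of $P_\omega$. A jointly measurable version exists because the Borel $\sigma$-field is countably generated. For $\omega\in V$ we have $\mathbb E_0\log\varrho_\omega=-\mathrm{KL}(P_0\|P_\omega)$ and $\mathbb E_0(\log\varrho_\omega)^+\le1$. Since $P_\omega\ge\varrho_\omega P_0$, Jensen's inequality gives, almost surely,

$$e^{-I_n}\ge\int_V\prod_i\varrho_\omega(X_i)\,d\Pi\ge\Pi(V)\exp\sum_i\int\log\varrho_\omega(X_i)\,\Pi(d\omega\mid V).$$

The summands are integrable, so the strong law yields $\limsup I_n/n\le K^\star+\epsilon$.

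For $c<K^\star$, apply Lemma B.1 to $\bigcup_G\mathcal P_G$. Then

$$P_0^n\big(A_n\cap\{I_n\le n(c-\epsilon)\}\big)\le e^{n(c-\epsilon)}P_{\Pi,n}(A_n)\le e^{-n\epsilon}.$$

Borel–Cantelli gives $\liminf I_n/n\ge c-\epsilon$. Hence $I_n/n\to K^\star$.

*(a)* A change of measure gives

$$\mathbb E\big[\mathbf 1\{I_n\le y\}H^2(\pi_n,\hat q_n)\big]\le e^y\,\mathbb E\mathcal H_n(\hat q_n).\tag{3}$$

Now use $\|p-q\|_{\rm TV}\le\min\{1,H(p,q)\}$ and Cauchy–Schwarz.

*(b)* Take $0<\epsilon<R-K^\star$ and $y=n(K^\star+\epsilon)$. The right side of (3) is summable, and almost surely $I_n\le y$ for all large $n$. Thus $H(\pi_n,\hat q_n)\to0$ almost surely.

For real $c<K^+$, apply Lemma B.1 to the union of $\mathcal P_G$ over $G\in\mathcal G_\Pi\setminus\mathcal E_0$. This gives $\int_{A_n}\pi_n(\mathcal E_0^c\mid x)\,dP_{\Pi,n}\le e^{-nc}$. If the union is empty, take $A_n$ to be the whole space. Since $q(\mathcal E_0^c)\le2\pi_n(\mathcal E_0^c)+2H^2(\pi_n,q)$,

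$$\mathbb E\big[\mathbf 1_{A_n}\mathbf 1\{I_n\le y\}\,\hat q_n(\mathcal E_0^c)\big]\le4e^{-n(\min\{c,R\}-K^\star-\epsilon)}.$$

Markov's inequality and Borel–Cantelli bound the stated limit superior by $-(\min\{c,R\}-K^\star)+2\epsilon$. Let $\epsilon\downarrow0$ and $c\uparrow K^+$ along sequences.

*(c)* We use the standard exponential-moment argument for maximum likelihood (see T. Zhang, 2006). Put

$$Y_q=\prod_{m=1}^M\sqrt{q(G_m\mid X_m^{(n)})/\pi_n(G_m\mid X_m^{(n)})}.$$

Each factor has mean $1-\mathcal H_n(q)/2$, so $\mathbb E[Y_qe^{M\mathcal H_n(q)/2}]\le1$. Summing over the class gives $\mathbb E[Y_{\hat q_n}e^{M\mathcal H_n(\hat q_n)/2}]\le|\mathcal Q_n|$.

Let $q^\circ$ minimize $\varepsilon_n$ over $\mathcal Q_n$; we may assume the minimum is finite. Approximate minimization gives $Y_{\hat q_n}\ge e^{-1/2}Y_{q^\circ}$. By Jensen's inequality,

$$-\tfrac12-\tfrac M2\varepsilon_n(q^\circ)+\tfrac M2\mathbb E\mathcal H_n(\hat q_n)\le\log|\mathcal Q_n|.$$

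Rearranging proves (c). □

### B.3 Proof of Theorem 3.2

*Proof.* Choose $R<c<K^\star$ and apply Lemma B.1 to $\bigcup_G\mathcal P_G$. Set $q_n^\dagger=(1-1/n)\delta_{G^\dagger}+\pi_n/n$ on $A_n$, and $q_n^\dagger=\pi_n$ elsewhere. Then $\varepsilon_n(q_n^\dagger)\le e^{-nc}\log n$. The test dataset eventually lies in $A_n$, so $q_n^\dagger(G^\dagger)\to1$.

With probability at least $1-e^{-n(c-R)}$, no training dataset lies in $A_n$. The two predictors then have the same empirical loss. □

### B.4 Proof of Theorem 3.3

*Proof.* We may assume $\mathcal E_0\ne\mathcal G_\Pi$. Let $P_m$ be the law generating task $m$. The learner computes at most $n(n+1)$ empirical means, each of a function whose range has length at most $n^{1/10}$. Conditionally on the $P_m$, Hoeffding's inequality shows that all are within $n^{-3/10}$ of their expectations, except with probability at most $2n(n+1)e^{-2n^{1/5}}$.

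Since $e^{f_j}\ge n^{-1/10}$ for $j\le j_n$, every score is then within $O(n^{-1/5})$ of $s_m=\max_{j\le j_n}D_j(P_0,P_m)$.

Choose $K^\star<c_1<c_2<K^+$. Since $j_n\to\infty$, Lemma B.1(i) shows that, for large $n$, $s_m>c_2$ whenever $G_m\notin\mathcal E_0$. By Assumption A.2, with probability tending to one some inspected task has $s_m\le\mathrm{KL}(P_0\|P_m)\le c_1$. The selected graph then lies in $\mathcal E_0$. □

## C PROOF OF SUBEXPONENTIAL POSTERIOR LEARNING

Constants in this appendix depend only on the ambient family, $\kappa$ and $B$. We may assume that $n$ exceeds a large constant and that $n(\Lambda/n)^{\kappa/3}$ is below a small constant. Otherwise Theorem 3.4 is trivial after enlarging $C$. Then

$$\Lambda\le\Gamma,\qquad\Gamma/n\le(\Lambda/n)^{2/3}\le n^{-2/\kappa},\qquad k\le2\sqrt{n/\Gamma}\le N.$$

Hence $N\le kJ\le2N$ and $J\Lambda\le2N\Lambda\sqrt{\Gamma/n}=2\Gamma^2$. It follows that

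$$r\le5\Gamma,\qquad kr\le10\sqrt{n\Gamma}\le10n^{1-1/\kappa}\le n_b.\tag{4}$$

### C.1 The Weight of One Task

Call a scanned level $v$ *admissible* if $v\ge\ell_x^\star+1/N$.

**Lemma C.1.** *There are a constant $C_1$ and a number $\tau\le\min\{1/8,\,Cn(\Lambda/n)^{\kappa/3}\}$ with the following property. Let $v$ be admissible, let the task be generated by $(G,\eta)\in\operatorname{supp}\Pi$, and put $w=e^{N(\ell_x(G,\eta)-v)}$. Then*

$$\mathbb EW(v)^2\le e^{C_1\Gamma},\qquad|\mathbb EW(v)-w|\le2\tau w+4e^{-4\Lambda}.$$

*Proof.* **The polynomial.** The identity $\cos^J\theta=\mathbb E\cos(S_J\theta)$ gives $y^J=\mathbb ET_{|S_J|}(y)$ on $[-1,1]$. Since $|T_j|\le1$ there, Hoeffding's inequality yields

$$|\Psi(y)-y^J|\le2e^{-r^2/(2J)}\le2e^{-4\Lambda}\qquad(|y|\le1).\tag{5}$$

By the recurrence $T_{j+1}=2yT_j-T_{j-1}$, the absolute values of the coefficients of $T_j$ sum to at most $3^j$. Hence $\sum_j|a_j|\le3^r$.

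**The pilot.** Put $\xi=\mathbb E_{G,\eta}\phi_G$, $u=u_{G,v}(\xi)$ and $h=|\tilde\xi-\xi|\le2$. Hoeffding's inequality in each coordinate gives

$$\Pr(h>y)\le Ce^{-cny^2}.\tag{6}$$

The derivatives of $u_{G,v}$ up to order $\kappa$ are uniformly bounded by Lemma A.5. Also $u^{kJ}=w$, and admissibility gives

$$e^{-2B-1}\le u\le e^{-1/(kJ)}.$$

Given $\tilde\xi$, the $g_i$ are i.i.d. with variance $\sigma^2\le C$. By multilinearity and independence, their mean $\tilde u$ is the Taylor polynomial of $u_{G,v}$ of degree $\kappa-1$ at $\tilde\xi$, evaluated at $\xi$. Therefore

$$\tilde u=u(1+\zeta),\qquad|\zeta|\le Ch^\kappa.\tag{7}$$

**Second moment.** Expanding $g_i=\tilde u+(g_i-\tilde u)$ gives

$$U_s=\sum_{j=0}^s\binom sj\binom{n_b}j^{-1}\tilde u^{s-j}\sum_{|A|=j}\prod_{i\in A}(g_i-\tilde u).$$

The products are conditionally orthogonal, and $\binom sj/\binom{n_b}j\le(s/n_b)^j$. Thus $\mathbb E[U_s\mid\tilde\xi]=\tilde u^s$ and

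$$\mathbb E[U_s^2\mid\tilde\xi]=\sum_{j=0}^s\binom sj^2\binom{n_b}j^{-1}\tilde u^{2(s-j)}\sigma^{2j}\le\Big(\tilde u^2+\frac{s\sigma^2}{n_b}\Big)^s\le e^{Csh^2+Cs^2/n}.$$

The last step uses $\tilde u^2\le1+Ch^2$, which follows from (7), $u\le1$ and $h\le2$.

For $s\le kr$, (4) gives $s^2/n\le100\Gamma$ and $s/n\le10n^{-1/\kappa}$. The latter bound and (6) give $\mathbb Ee^{Csh^2}\le C$. Minkowski's inequality now yields $\mathbb EW^2\le9^rCe^{C\Gamma}\le e^{C_1\Gamma}$.

**Bias.** By (6), choose $\rho=C_2\sqrt{\Gamma/n}$ so that $\Pr(h>\rho)\le e^{-(C_1+8)\Gamma}$. Cauchy–Schwarz and $w\le1$ give

$$\mathbb E\big[|W-w|\mathbf 1\{h>\rho\}\big]\le2e^{-4\Lambda}.$$

On $\{h\le\rho\}$, (7) gives

$$kJ|\zeta|\le2CN\rho^\kappa=:\tau\le C'n(\Lambda/n)^{\kappa/3}.$$

By our initial reduction, $\tau\le1/8$. On this event,

$$0<\tilde u\le e^{-1/(kJ)}\big(1+1/(kJ)\big)\le1.$$

By (5), $\mathbb E[W\mid\tilde\xi]=\Psi(\tilde u^k)$ is within $2e^{-4\Lambda}$ of $\tilde u^{kJ}=w(1+\zeta)^{kJ}$. This last quantity is within $(e^\tau-1)w\le2\tau w$ of $w$. Adding the errors proves the lemma. □

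### C.2 Proof of Theorem 3.4

*Proof.* Define

$$Z_G(v)=\Pi(G)\int e^{N(\ell_x(G,\eta)-v)}\,\Pi(d\eta\mid G),\qquad Z(v)=\sum_GZ_G(v).$$

Then $\pi_{n,N}(G\mid x)=Z_G(v)/Z(v)$ for every $v$. For admissible $v$, Lemma C.1 gives

$$\sum_G|\mathbb E\hat Z_G-Z_G|\le2\tau Z+4e^{-4\Lambda},\qquad\mathbb E\sum_G|\hat Z_G-\mathbb E\hat Z_G|\le\sqrt{|\mathcal G_d|e^{C_1\Gamma}/M}\le e^{-6\Lambda},$$

provided that $\log M\ge C\Gamma$ with $C$ large.

There are at most $(2B+2)n$ levels, and $e^{-2\Lambda}\le n^{-2}$. By Markov's inequality and a union bound, with probability at least $1-C/n$ every admissible level satisfies

$$\sum_G|\hat Z_G(v)^+-Z_G(v)|\le2\tau Z(v)+5e^{-4\Lambda}.\tag{8}$$

Here we used that taking positive parts cannot increase the error. Work on this event.

Since $|\ell_x^\star|\le B$, the scan starts at an admissible level, and the last admissible level $v_*$ satisfies $v_*<\ell_x^\star+2/N$. As $N\le n$,

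$$Z(v_*)\ge e^{-2}\int e^{n(\ell_x-\ell_x^\star)}d\Pi\ge e^{-\Lambda-2}.$$

By (8), $\sum_G\hat Z_G(v_*)^+\ge\frac34e^{-\Lambda-2}-5e^{-4\Lambda}\ge e^{-\Lambda-3}$. The scan therefore stops at an admissible level $v$.

At that level, (8) gives $e^{-\Lambda-3}\le\frac54Z(v)+5e^{-4\Lambda}$, so $Z(v)\ge e^{-\Lambda-4}$. For nonzero nonnegative vectors $z,z'$, the total variation distance between their normalizations is at most $\|z-z'\|_1/\|z\|_1$. Hence

$$\|\hat q(\cdot\mid x)-\pi_{n,N}(\cdot\mid x)\|_{\rm TV}\le2\tau+5e^{4-3\Lambda}.$$

Adding the failure probability $C/n$ completes the proof. □

## D PROOFS OF THE OPTIMAL BUDGETS

For the lower bounds, we work in the submodel of Assumption A.6 and specify priors on pairs $(G^i,\theta)$. Put $2a=\mathbb E_0t-\psi'(0)>0$. Shrink $\vartheta$ so that $|\psi'(\theta)-\psi'(0)|\le a/2$ on $[-\vartheta,\vartheta]$. Then $\mathrm{KL}(P_0\|\bar p_\theta)$ is finite, continuous and strictly decreasing on this interval.

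Write $\bar\ell_x(\theta)=n^{-1}\sum_i\log\bar p_\theta(x_i)$. By the law of large numbers, with $P_0^n$-probability tending to one,

$$x\text{ is }B\text{-regular},\qquad a\le\bar\ell_x'(\theta)\le3a\quad(|\theta|\le\vartheta).\tag{9}$$

For a signed measure $\nu$, write $\nu^\pm$ for its Jordan parts and $\|\nu\|$ for the sum of their masses.

### D.1 Hiding an Atom

**Lemma D.1.** *There are $c_1,c_2>0$ with the following property. Let $L\ge1$, $\gamma>0$ and $r=\lfloor c_1(L^4/(n\gamma^2))^{1/3}\rfloor$, and suppose that $L\le r\le c_2n$. There is a finitely supported signed measure $\nu'$ on $[-\vartheta/2,0]$, of total mass one, with $\|\nu'\|\le e^{L/2}$, such that $\nu=\delta_\gamma-\nu'$ satisfies*

$$\Big\|\int\bar p_{\theta+s}^{\otimes n}\,\nu(d\theta)\Big\|_{L^1(\mu^n)}\le2e^{L/2}e^{-r/2}\qquad\text{for all }|s|\le2\gamma.$$

*Proof.* The function $\psi$ extends holomorphically to a disc about zero, where $\psi(z)=\psi'(0)z+O(|z|^2)$. On a smaller disc, for some $C_0>0$,

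$$\|\bar p_z\|_{L^1}=e^{\psi(\operatorname{Re}z)-\operatorname{Re}\psi(z)}\le e^{C_0|z|^2}.$$

Choose $c_0>0$ with $16C_0c_0^2\le\log2-\frac12$. Put $\rho=c_0\sqrt{r/n}$ and $c_1=(c_0/16)^{2/3}$. Choose $c_2$ small enough that $\rho\le\vartheta/2$ and the smaller disc contains $\{|z|\le4\rho\}$. Then

$$r^2\gamma/\rho=r^{3/2}\gamma\sqrt n/c_0\le L^2/16.$$

Since $r\ge L$, this also gives $\gamma\le\rho/16$.

Take the nodes $\theta_j=\frac\rho2(\cos(j\pi/r)-1)$, $j=0,\dots,r$. Let $\lambda_j$ be the $j$-th Lagrange basis polynomial evaluated at $\gamma$, and set $\nu'=\sum_j\lambda_j\delta_{\theta_j}$. Then $\nu$ annihilates every polynomial of degree at most $r$.

Since $\gamma$ exceeds every node, $\lambda_j$ has sign $(-1)^j=T_r(1+2\theta_j/\rho)$. Using $\cosh y\ge1+y^2/2$,

$$\|\nu'\|=T_r(1+2\gamma/\rho)\le e^{2r\sqrt{\gamma/\rho}}\le e^{L/2}.$$

Expand $\bar p_z^{\otimes n}(x)=\sum_j\beta_j(x)z^j$. Cauchy's formula on $|z|=4\rho$ and Fubini's theorem give $\|\beta_j\|_{L^1}\le(4\rho)^{-j}e^{16C_0n\rho^2}$. On the support of $\nu$ we have $|\theta+s|\le2\rho$, and the terms with $j\le r$ integrate to zero. The norm in the lemma is therefore at most

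$$\|\nu\|\,e^{16C_0n\rho^2}\sum_{j>r}2^{-j}\le2e^{L/2}e^{-r/2}.\qquad\square$$

### D.2 Proof of Theorem 3.5

*Proof.* **Upper bound.** Apply Theorem 3.4 with $N=\max\{\sqrt{n\Lambda},2\Lambda/\Delta\}\le n$. Then

$$\Gamma=\max\big\{\Lambda,\ (4\Lambda^4/(n\Delta^2))^{1/3}\big\}.$$

On the event defining $\mathcal C(n,\Lambda,\Delta)$, (1) gives $\pi_{n,N}(\mathcal E_0^c\mid x)\le e^{-\Lambda}$. The error in Theorem 3.4 vanishes because $\Lambda=o(n^{1-3/\kappa})$. Thus $\log M\ge C\Gamma$ gives $\mathbb E\hat q(\mathcal E_0)\ge0.99-o(1)$, uniformly over the class.

**Lower bound.** Set $\Delta_0=a\vartheta$, $\gamma=\Delta/a$ and $L=\Lambda$, and define $r$ as in Lemma D.1. Since $\Delta\ge2\Lambda/n$, we have $r=O(n^{1/3}\Lambda^{2/3})=o(n)$. If $r\ge\Lambda$, take $\nu$ from the lemma. Otherwise take $\nu=\delta_\gamma-\delta_0$. In both cases $\|\nu\|\le2e^{\Lambda/2}$ and

$$e^{-\Lambda}\Big\|\int\bar p_\theta^{\otimes n}d\nu\Big\|_{L^1}\le2e^{-(\Lambda+r)/2}.\tag{10}$$

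Because $\nu$ has total mass zero, the measures

$$\omega^\pm=2e^{-\Lambda}\nu^\pm+(1-e^{-\Lambda}\|\nu\|)\,\delta_0$$

are probability measures for large $n$. Let $\Pi^i$ choose $G^1$ or $G^2$ uniformly, and then draw $\theta$ from $\omega^+$ under $G^i$ and from $\omega^-$ under the other graph.

Under $\Pi^i$, the largest supported parameter is $\gamma$ for $G^i$ and $0$ for the other graph. Hence $\mathcal E_0=\{G^i\}$. The optimum $(G^i,\gamma)$ has prior mass $e^{-\Lambda}$, so Assumption A.2 holds. On the event (9) this point also maximizes the likelihood, so the Occam penalty is at most $\Lambda$ and the margin is at least $a\gamma=\Delta$. Both pairs $(\Pi^i,P_0)$ therefore belong to $\mathcal C(n,\Lambda,\Delta)$ for large $n$.

The total variation distance between the laws of one task under $\Pi^1$ and $\Pi^2$ equals the left side of (10). The test distribution is the same in both cases. Every learner therefore satisfies

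$$\mathbb E_{\Pi^1}\hat q(G^1)+\mathbb E_{\Pi^2}\hat q(G^2)\le1+2Me^{-(\Lambda+r)/2}.$$

If both terms on the left are at least $2/3$, then $M\ge e^{(\Lambda+r)/2}/6$. Since $r\ge c_1a^{2/3}(\Lambda^4/(n\Delta^2))^{1/3}-1$ and $\Lambda\to\infty$, the lower bound follows. □

### D.3 Proof of Theorem 3.6

*Proof.* *(a)* The test dataset is $B$-regular with probability tending to one. For such $x$ and large $n$, we have $\ell_x\ge\ell_x^\star-CB/n$ on the ball of radius $1/n$ around a maximizer over the support. Thickness gives

$$\Lambda_\Pi(x)\le\alpha\log n+O(1)\le(\alpha+1)\log n.$$

Apply Theorem 3.4 with $N=n$ and $\Lambda=(\alpha+1)\log n$. Its error tends to zero because $\kappa\ge4$.

*(b)* For large $n$, apply Lemma D.1 with $L=\frac12\log n$ and $\gamma_n=(\log n)/(an)$. The resulting degree satisfies $r_n\asymp n^{1/3}\log^{2/3}n$. Fix $c$ so that $cn^{1/3}\log^{2/3}n\le r_n/2$ for large $n$.

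Translate the measure by $s=-\gamma_n-1/n$, which has $|s|\le2\gamma_n$ for large $n$, and call the result $\nu_n$. It consists of a unit atom at $-1/n$ and a signed measure of norm at most $n^{1/4}$ on $[-\vartheta,-\gamma_n]$.

**The priors.** Choose $n_1$ large and set $n_{j+1}=n_j^4$. For $\sigma\in\{1,2\}^{\mathbb N}$, define $\Pi_\sigma$ in blocks. Block $j$ places the measure $n_j^{-1/2}\nu_{n_j}^+$ on $G^{\sigma_j}$ and $n_j^{-1/2}\nu_{n_j}^-$ on the other graph. Its mass is at most $2n_j^{-1/4}$ and does not depend on $\sigma$. The blocks have total mass at most $1/2$.

Spread the remaining mass uniformly on $\{G^1,G^2\}\times[-\vartheta,0]$. This component gives Assumption A.2. Because the curves $\eta_i$ are Lipschitz, it also makes $\Pi_\sigma$ $1$-thick, and hence $\alpha$-thick.

**The posterior reveals $\sigma_j$.** Let $n=n_j$ and suppose that (9) holds. For $\theta\le0$, the likelihood relative to $\theta=0$ lies between $e^{3an\theta}$ and $e^{an\theta}$. The atom of block $j$ at $-1/n$ thus contributes at least $e^{-3a}n^{-1/2}$ to the relative marginal likelihood. The other contributions are bounded as follows.

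- The rest of block $j$ contributes at most $n^{-1/4}e^{-an\gamma_n}=n^{-5/4}$.
- The uniform component contributes at most $1/(a\vartheta n)$.
- Earlier blocks lie in $\theta\le-n^{-1/4}$ and contribute at most $e^{-an^{3/4}}$.
- Later blocks have total mass, and hence contribution, at most $4/n$.

Therefore $\pi_n(G^{\sigma_j}\mid x)\ge1-O(n^{-1/2})$, uniformly in $\sigma$.

**The tasks do not reveal $\sigma_j$.** By Lemma D.1, flipping $\sigma_j$ changes the law of one task of size $n=n_j$ by at most $2n^{-1/4}e^{-r_n/2}$ in total variation. For $M_n\le e^{r_n/2}$ tasks, the change is at most $2n^{-1/4}$.

Now draw the coordinates of $\sigma$ independently and uniformly. Pairing each $\sigma$ with its flip at $j$ gives

$$\mathbb E_\sigma\mathbb E_{\Pi_\sigma}\hat q_{n_j}(G^{\sigma_j})\le\tfrac12+n_j^{-1/4}.$$

Let $d_j(\sigma)=\mathbb E_{\Pi_\sigma}\|\hat q_{n_j}-\pi_{n_j}\|_{\rm TV}\in[0,1]$. Comparing the learner's mass on $G^{\sigma_j}$ with the posterior's gives $\mathbb E_\sigma d_j(\sigma)\ge\frac12-o(1)$. By the reverse Fatou lemma, $\mathbb E_\sigma\limsup_jd_j(\sigma)\ge\frac12$. Some fixed $\sigma$ therefore has $\limsup_jd_j(\sigma)\ge\frac12$, and $\Pi_\sigma$ is the required prior. □
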